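# The Stability of a Neural Network Costs Polynomially More Data than Its Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2019) bound the robust risk of a classifier by a standard generalization bound plus a stability term that involves no labels. We determine how much unlabeled data this term needs for neural networks. For ReLU networks with $W$ parameters, $L$ hidden layers, width $w$ and input dimension $d$, the sets of $\ell_\infty$-unstable inputs have VC dimension $\tilde\Theta(WL\min\{w,d\})$, whereas the networks themselves have VC dimension $\tilde O(WL)$. Our two bounds agree up to a constant factor unless the architecture is exponentially unbalanced.

For threshold networks with one hidden layer and $d=2w$, we prove that the cost applies to every learner that outputs such a network. Reaching a polynomially small robust risk $\alpha$ takes $\Omega(d^3/\alpha)$ examples. This is tight up to a logarithm, and only $\tilde O(d^2/\alpha)$ of the examples need labels.

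## 1 Introduction

Neural networks that classify natural inputs well can be fooled by very small perturbations (Szegedy et al., 2014). Training on perturbed inputs removes most such errors from the training set, but much of the gain is lost on test data. Schmidt et al. (2018) gave a statistical explanation: in a Gaussian model, robust classification needs polynomially more samples than standard classification.

Zhai et al. (2019) argued that the additional samples can be unlabeled. Their general result bounds the robust risk by a standard PAC bound plus the probability that a perturbation changes the prediction. This *stability term* depends only on the distribution of the inputs. Their theorem uses its exact value, while their algorithm uses an estimate from an unlabeled sample. They bound the necessary sample size only in the Gaussian model, and leave broader function classes as future work.

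One might hope that stability is no harder to estimate than accuracy. This is true for halfspaces (Cullina et al., 2018). Moreover, if the output may be an arbitrary function, robustness has no extra worst-case sample cost for any VC class (Montasser, 2026; Hanneke and Shaeiri, 2026).

We show that the hope fails for neural networks. A network of depth $L$ can read only about $L$ bits from each of its weights. It can *check* a guess of many more bits, and the attacker, who searches the whole perturbation set, supplies the guess. We make three contributions.

- In Section 3.2.1 we determine the VC dimension of the stability term for fully connected ReLU networks of every depth. It exceeds the standard one by a factor $\min\{w,d\}$, up to logarithms. This gives a finite-sample form of the decomposition of Zhai et al., with a matching lower bound.
- In Section 3.2.2 we prove a lower bound against all proper learners for threshold networks. The rule suggested by the decomposition attains it up to a logarithm, using almost exclusively unlabeled data.
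- In Section 4 we show that, below our bound, the training objective of Zhai et al. has near-minimizers with robust risk 99%.

## 2 Related works

**Adversarially robust generalization.** Cullina et al. (2018) introduced the adversarial VC dimension. They computed it for halfspaces and built a class for which it is arbitrarily larger than the VC dimension. Montasser et al. (2019) built a class of VC dimension one that has no proper robust learner. Both classes were designed for the purpose.

For networks with bounded weight norms, Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of real-valued losses. Their lower bounds do not concern the 0-1 loss and do not apply to all learners. We know of no earlier polynomial gap, for a standard architecture, between the VC dimension and either the adversarial VC dimension or the cost of proper robust learning.

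**Semi-supervised learning for robustness.** Carmon et al. (2019) and Uesato et al. (2019) analyze the Gaussian model, and Attias et al. (2022) characterize the number of labels needed in the realizable PAC model. The closest framework to ours is that of Ashtiani et al. (2020). They call the family of unstable sets the margin class and derive learning guarantees from its VC dimension. This is the quantity that we compute.

**Capacity of neural networks.** Bartlett et al. (2019) prove the nearly tight bound $O(WL\log W)$ on the VC dimension of ReLU networks. Our proofs borrow the following ideas.

- Storing many bits in one weight is due to Bartlett et al. (1998). Sawtooth networks are from Telgarsky (2016), and Katz et al. (2017) use ReLUs to force discrete inputs.
- Counting sign patterns follows Warren (1968) and Goldberg and Jerrum (1995). Counting cells by critical points is classical (Basu et al., 2006).
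- The linear program in Lemma 3 adapts the folding construction of Ben-Tal and Nemirovski (2001), through an identity used by Yarotsky (2017). Hrubeš and Talebanfard (2023) study a related storage question for linear programs, with a quadratic construction and a cubic counting bound.

## 3 Main results

### 3.1 Notations and definitions

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from a distribution $\mathcal P$. The learner receives $n$ labeled and $m$ unlabeled examples, all independent. Fix any $\epsilon>0$ and let $\mathcal B(x)=\{z:\|z-x\|_\infty\le\epsilon\}$. We write $\log$ for the binary logarithm and $c,C$ for positive universal constants.

**Definition 1** (Risks). The standard risk, the robust risk and the stability term of a classifier $f$ are
$$R(f)=\Pr[f(x)\ne y],\qquad R_{\rm rob}(f)=\Pr[\exists z\in\mathcal B(x):f(z)\ne y],$$
$$S(f)=\Pr[\exists z\in\mathcal B(x):f(z)\ne f(x)].$$
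We write $\hat R$ for the empirical risk on the labeled sample and $\hat S$ for the empirical stability term on the unlabeled sample. A distribution is *realizable* by $\mathcal F$ if $R_{\rm rob}(f)=0$ for some $f\in\mathcal F$.

**Definition 2** (Stability dimension). A classifier is *unstable* at $x$ if it is not constant on $\mathcal B(x)$. The stability dimension $V(\mathcal F)$ is the VC dimension of the sets $\{x:f\text{ is unstable at }x\}$, $f\in\mathcal F$.

**Definition 3** (Networks). Let $F_\theta:\mathbb R^d\to\mathbb R$ be the fully connected network with $L\ge1$ hidden layers of $w$ units, activation $\sigma(t)=\max\{t,0\}$ and an affine output. Its parameter $\theta$ has
$$W=(d+1)w+(L-1)(w+1)w+w+1$$
coordinates. The class $\mathcal N_{d,w,L}$ consists of the classifiers that output $+1$ exactly where $F_\theta\ge0$.

A *function of $w$ halfspaces* has the form $g(\mathbb I[\psi_1\ge0],\dots,\mathbb I[\psi_w\ge0])$, with $\psi_j$ affine and $g$ arbitrary. The class $\mathcal T_w$ consists of those on $\mathbb R^{2w}$ for which $g$ is a linear threshold function.

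### 3.2 Robust generalization analysis

The first result concerns bounds that hold for all networks at once. The second concerns all learners. Complete proofs are in the appendix.

#### 3.2.1 General results for ReLU networks

We start from the following theorem, which combines $R_{\rm rob}\le S+R$ with the Rademacher bound.

**Theorem 1** (Zhai et al., 2019, Theorem 1). *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{\rm rob}(f)\le S(f)+\hat R(f)+\mathrm{Rad}(\mathcal F)+3\sqrt{\ln(2/\delta)/(2n)},$$
*where $\mathrm{Rad}$ is the empirical Rademacher complexity on the labeled sample.*

For $\mathcal N_{d,w,L}$, the last two terms are small once $n\gg WL\log W$. The cost of replacing $S$ by $\hat S$ is governed by the stability dimension.

**Theorem 2.** *Let $\kappa=\min\{w,d\}\ge64$. For every $L\ge1$,*
$$c\,WL\kappa\log\frac{2w}{\kappa}\;\le\;V(\mathcal N_{d,w,L})\;\le\;C\,W\Big(L\kappa\log\frac{2w}{\kappa}+\kappa\log\frac{2d}{\kappa}+L\log L\Big).$$
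*In particular, $V=\Theta(WL\kappa\log(2w/\kappa))$ whenever $d\le2^Lw$ and $L\le2^\kappa$.*

For one hidden layer of width $d$, the stability dimension is therefore $\Theta(d^3)$, while the VC dimension is $O(d^2\log d)$. The proof gives the same two bounds for the adversarial VC dimension, that is, the VC dimension of the robust loss class.

**Corollary 1.** *Let $\mathcal F=\mathcal N_{d,w,L}$ with $\kappa\ge 64$.*

*(a) With probability at least $1-2\delta$, Theorem 1 holds with $S(f)$ replaced by $\hat S(f)+C\sqrt{(V(\mathcal F)+\log(1/\delta))/m}$.*

*(b) There are $N\ge cWL\kappa\log(2w/\kappa)$ and a realizable distribution such that, for every $m\ge1$,*
$$\mathbb E\sup_{f\in\mathcal F:\,R(f)=0}\big(R_{\rm rob}(f)-\hat S(f)\big)\ge\tfrac14\min\{1,\sqrt{N/m}\}.$$

Thus the new term in (a) is needed even for networks whose standard risk is known to be zero.

**Proof sketch.** For the lower bound, each weight stores a long integer, and each input is the address of one bit of one weight. The attacker guesses the integer in $\Theta(\kappa)$ pieces. The network checks the pieces in parallel, and changes its prediction only if the guess is right and the addressed bit is one.

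**Lemma 1.** *If $\kappa\ge64$, there are $N\ge cWL\kappa\log(2w/\kappa)$ points $x_1,\dots,x_N$ with the following property. For every $Z\subseteq[N]$, some $F_\theta$ is negative at every $x_i$, negative on all of $\mathcal B(x_i)$ for $i\notin Z$, and positive somewhere in $\mathcal B(x_i)$ for $i\in Z$.*

For the upper bound, an attack with a prescribed activation pattern is a solution of a linear program. Applying Warren's bound to all $2^{wL}$ programs costs $WwL$, which is too much when $w\gg d$. The next lemma charges only for those $W$-tuples of patterns that occur together in a single network.

**Lemma 2.** *Let $\mathcal C$ be a finite set. For $i\in[N]$ and $\chi\in\mathcal C$, let $\Theta_{i,\chi}\subseteq\mathbb R^W$ be the solution set of at most $s$ strict polynomial inequalities of degree at most $\Delta$, where $s,\Delta\ge1$. Put $\Theta_i=\bigcup_\chi\Theta_{i,\chi}$. Let $\Gamma$ count the tuples $(\chi_1,\dots,\chi_W)$ for which $\bigcap_r\Theta_{i_r,\chi_r}\neq\emptyset$ for some $i_1,\dots,i_W$. Then the vector $(\mathbb I[\theta\in\Theta_i])_{i\le N}$ takes at most $(1+\Gamma)(2Ns\Delta^2)^W$ values.*

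#### 3.2.2 Learning threshold networks

Corollary 1 leaves open whether a better algorithm could avoid the cost. If the algorithm may leave the class, it can.

**Theorem 3** (Montasser, 2026; Hanneke and Shaeiri, 2026). *For a class of VC dimension $D$, an improper learner reaches robust risk $\alpha$ with probability $1-\delta$ on every realizable distribution, using $O((D+\log(1/\delta))/\alpha)$ labeled examples.*

The class $\mathcal T_w$ has VC dimension $O(w^2\log w)$ (Baum and Haussler, 1989). A learner that must output a network of this class needs polynomially more data.

**Theorem 4.** *Let $w\ge18$ and $0<\alpha\le1/(40w^3)$. Then $V(\mathcal T_w)=\Theta(w^3)$, and the following hold.*

*(a) Consider the rule that outputs any $f\in\mathcal T_w$ with $\hat R(f)=\hat S(f)=0$. It has expected robust risk at most $\alpha$ on every realizable distribution once*
$$n\ge C\,\frac{w^2\log w}{\alpha}\log\frac1\alpha,\qquad m\ge C\,\frac{w^3}{\alpha}\log\frac1\alpha.$$

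*(b) Suppose that a possibly randomized learner always outputs a function of $w$ halfspaces, and has expected robust risk at most $\alpha$ on every distribution realizable by $\mathcal T_w$. Then $n+m\ge cw^3/\alpha$.*

For polynomially small $\alpha$, the total cost of proper robust learning is thus $\tilde\Theta(w^3/\alpha)$, and only a $\tilde O(1/w)$ fraction of it must be paid in labels.

**Proof sketch.** Part (b) has three steps. First, we store $\Omega(w^3)$ bits in a linear program so that, for each bit, one of two attacks always succeeds. Second, we add examples that force the learner to spend all its hidden units on this program. Third, the distribution contains one point from each pair, and the learner must see that point to know which attack to prevent.

A *template* is a $w\times w$ matrix with some blank entries, and a *completion* fills the blanks with real numbers. A vector $\beta\in\mathbb R^w$ is *feasible* for a matrix $A$ if $Az\ge\beta$ for some $z\in[-6,6]^w$.

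**Lemma 3.** *Let $k=\lfloor(w-7)/11\rfloor\geq 1$. There are a template, $5k^2$ vectors called guards, and $k^3$ pairs of vectors $\beta_\iota^{+},\beta_\iota^{-}$ called probes, such that:*

*(a) for every $\xi\in\{\pm\}^{k^3}$, some completion $A^\xi$ by positive numbers makes all guards and all probes $\beta_\iota^{\xi_\iota}$ infeasible;*

*(b) if a completion makes all guards infeasible, then every pair contains a feasible probe.*

Write points of $\mathbb R^{2w}$ as $(z,\bar z)$. Let $f_A\in\mathcal T_w$ output $+1$ exactly where $\bar z+Az\ge0$ in every coordinate.

**Lemma 4.** *Let $\epsilon=6$ and $0<\eta<1$. Let $\Omega\subseteq\mathbb R^{2w}$ be bounded, and let $\mathcal A$ be a finite nonempty set of completions of a template by positive numbers. There are $4w^3+1$ labeled examples such that:*

*(a) every $f_A$ with $A\in\mathcal A$ is robustly correct on them;*

*(b) every function of $w$ halfspaces that is robustly correct on them equals $+1$ on $\{(z,\bar z)\in\Omega:\bar z+A'z\ge2\eta\mathbf 1\}$ for some completion $A'$.*

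## 4 Consequences for the training algorithm

Zhai et al. minimize $L^{SSL}=L_1+\lambda L_2$. Here $L_1$ is the worst-case cross-entropy on the labeled sample. The term $L_2$ is the worst-case cross-entropy on the unlabeled sample, with the network's own predictions as labels. We take $F_\theta$ as the logit and assume that the inner maximizations are exact.

**Corollary 2.** *Take the distribution of Corollary 1(b) and let $n+m\le N/100$. For every sample and every $\lambda>0$, there are networks in $\mathcal N_{d,w,L}$ with $L^{SSL}$ arbitrarily close to zero, standard risk zero, and robust risk at least $0.99$.*

**Remark.** Like other bit-extraction arguments, ours use weights of high precision. With $b$-bit weights, the stability dimension is at most $Wb$. We do not claim that gradient descent finds the networks of Corollary 2. The corollary shows that a better guarantee must use more than the architecture and the value of the objective.

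## 5 Conclusion

For ReLU networks, controlling the stability term uniformly takes about $\min\{w,d\}$ times as much data as controlling the accuracy term. For threshold networks, every proper learner pays this factor, and unlabeled data suffices to pay it. The proof of Theorem 4(b) uses both the exact width and the smallness of $\alpha$. We leave open whether a lower bound against all proper learners holds at constant $\alpha$, or for ReLU units.

## References

- H. Ashtiani, V. Pathak, R. Urner. Black-box certification and learning under adversarial perturbations. ICML, 2020.
- I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS, 2022.
- P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. ICML, 2020.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
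- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- E. Baum, D. Haussler. What size net gives valid generalization? Neural Computation, 1989.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res., 2001.
- D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. Statist. Probab. Lett., 2013.
- A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. *Oriented Matroids*. Cambridge, 1999.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. NeurIPS, 2019.
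- D. Cullina, A. Bhagoji, P. Mittal. PAC-learning in the presence of evasion adversaries. NeurIPS, 2018.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- P. Hrubeš, N. Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. Discrete Comput. Geom., 2023.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.
- J. Milnor. *Morse Theory*. Princeton, 1963.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
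- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. Ann. Probab., 1994.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- J. Uesato et al. Are labels required for improving adversarial robustness? NeurIPS, 2019.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
- D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.
- R. Zhai, T. Cai, D. He, C. Dan, K. He, J. Hopcroft, L. Wang. Adversarially robust generalization just requires more unlabeled data. arXiv:1906.00555, 2019.

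## A Background on sign patterns and generalization

**Fact 1** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables takes at most $(8e\Delta M/W)^W$ sign vectors in $\{-,0,+\}^M$.

**Fact 2** (Björner et al., 1999). The signs of all minors of a real $a\times b$ matrix $M$ determine the set $\{\operatorname{sign}(Mv):v\in\mathbb R^b\}$. At most $\binom{a+b}{b}$ vectors in this set have no zero entry.

**Fact 3** (Milnor, 1963, Theorem 6.6). Given a smooth submanifold of $\mathbb R^W$, for almost every $o\in\mathbb R^W$ all critical points of $\|\theta-o\|_2^2$ on it are nondegenerate.

**Fact 4** (Talagrand, 1994; Blumer et al., 1989). Consider a family of sets of VC dimension $D\geq1$ and $m$ independent samples. With probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(D+\log(1/\delta))/m}$ of their means. If $\alpha\le1/2$ and $m\ge C(D\log(1/\alpha)+\log(1/\delta))/\alpha$, then with probability at least $1-\delta$ the sample meets every set of mass at least $\alpha$.

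## B Proof of Theorem 2 and its corollaries

### B.1 The lower bound

*Proof of Lemma 1.* Put $\omega=\lfloor w/16\rfloor$ and $r=\lfloor\kappa/64\rfloor$. Let $b$ be the largest power of two with $rb\le\omega$. Then $b\ge4$ and $b>w/\kappa$. Put $B=b^L/2$, so that $\log B\ge\frac14L\log(2w/\kappa)$.

We store an $I\times J$ table in one of two layouts:

- in the *shallow* layout, $I=\lfloor d/2\rfloor$ and $J=\omega$;
- in the *deep* layout, $I=\omega$ and $J=(L-1)\omega$.

Choose the layout with the larger table. Then $IJ\ge cW$.

Number the pairs $(s,l)$ with $1\le s\le r$ and $0\le l<\log B$ by positive integers $\mu$. The points will be indexed by triples $(i,j,\mu)$. Their number is $N=IJr\log B$, which is as large as claimed.

Given a set $Z$ of triples, let $D_{ijs}\in\{0,\dots,B-1\}$ have $l$-th bit one exactly when $(i,j,(s,l))\in Z$. Define
$$H_{ij}=\sum_{s=1}^rD_{ijs}(B+1)^{s-1}.$$

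**The test.** The input consists of an *address* and a *guess* $u=(u_0,\dots,u_r)\in\mathbb R^{r+1}$. The address of $(i,j,\mu)$ contains $j,j^2,\mu,\mu^2$. In the shallow layout it also contains the unit vector $p=e_i\in\mathbb R^I$. In the deep layout it contains $i,i^2$ instead, and the first layer computes $p_{i'}=\sigma(1-(i-i')^2)$. This uses at most $d/2+r+5\le d$ coordinates.

For a large constant $M$, consider the following conditions.

1. Each of $u_0,\dots,u_r$ lies in $\{0,1,\dots,B\}$.
2. For every $j'\in[J]$,
$$\Big|\sum_{s=1}^ru_s(B+1)^{s-1}-\sum_{i'}H_{i'j'}p_{i'}\Big|\le M(j-j')^2.$$
3. For every $\mu'=(s',l')$,
$$2^{l'}-M(\mu-\mu')^2\le u_{s'}-2^{l'+1}u_0\le2^{l'+1}-1+M(\mu-\mu')^2.$$

Conditions 2 and 3 are linear inequalities in $u$, $p$ and the address. Under condition 1 and for large $M$, only those with $j'=j$ and $\mu'=\mu=(s,l)$ can fail. Condition 2 then forces $(u_1,\dots,u_r)=(D_{ij1},\dots,D_{ijr})$. Condition 3 can be met by some $u_0$ exactly when bit $l$ of $D_{ijs}$ is one.

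So a valid guess exists exactly when $(i,j,\mu)\in Z$. The guess $u=0$ is never valid, by condition 3.

**The network.** Define
$$\tau(t)=b\sigma(t)+2b\sum_{a=1}^{b-1}(-1)^a\sigma(t-a/b)+b\sigma(t-1).$$
This function vanishes outside $[0,1]$ and linearly interpolates the values $\tau(a/b)=a\bmod2$. Its $L$-fold iterate $\tau^L$ is nonnegative, and its zeros in $[0,1]$ are the multiples of $1/B$.

Let $\Phi_Z$ be the sum of
$$\sigma(-u_s)+\sigma(u_s-B)+\tau^L(u_s/B)\qquad(0\le s\le r)$$
and of one ReLU for each inequality in conditions 2 and 3, measuring its violation. At each address, $\Phi_Z\ge0$, with equality exactly at valid guesses.

The function $\Phi_Z$ is computed by $L$ hidden layers, each containing at most:

- $(r+1)(b+5)\le4.5\,\omega$ units for $\tau$, the range penalties and copies of $\sigma(\pm u_s)$;
- $2r\log b\le\omega$ units for condition 3, whose inequalities are spread over all layers;
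- $2\omega$ units for condition 2, placed in layer 1 in the shallow layout and in layers $2,\dots,L$ in the deep layout;
- $\omega$ units for $p$ in the deep layout;
- five units for $j,j^2,\mu,\mu^2$ and the running sum of penalties.

The total is at most $10\omega\le w$.

**Scaling.** By compactness there is $\eta>0$, common to all $Z$, with two properties. At every address, $\Phi_Z>2\eta$ when $u=0$. At every address outside $Z$, $\Phi_Z>2\eta$ for all $u\in[-B,B]^{r+1}$.

Set $F(q,v)=\eta-\Phi_Z(q/M',Bv/\epsilon)$, and take the points $(M'\cdot\text{address},0)$. For large $M'$, uniform continuity shows that perturbing $q$ by $\epsilon$ changes $F$ by less than $\eta$ on each perturbation set. Hence $F$ is negative wherever the lemma requires. For a triple in $Z$, a valid guess gives a perturbation with $F=\eta>0$. ∎

The points of Lemma 1 are shattered by the unstable sets. With labels $-1$, they are also shattered by the robust loss class. This proves the lower bound in Theorem 2.

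### B.2 The upper bound

*Proof of Lemma 2.* Call $(\mathbb I[\theta\in\Theta_i])_i$ the pattern of $\theta$, and pick one representative of each pattern. Treat the defining inequalities $P>0$ of different sets $\Theta_{i,\chi}$ as distinct, even when the polynomials coincide.

Replace each inequality by $P>\eta_P$, where $\eta_P>0$ is smaller than every positive value of $P$ at a representative. The representatives keep their patterns and lie on none of the hypersurfaces $\{P=\eta_P\}$.

For a set $I$ of inequalities, let $M_I=\{\theta:P(\theta)=\eta_P\text{ for all }P\in I\}$. By Sard's theorem, we can choose the $\eta_P$ so that, for every $I$, the gradients of the $P\in I$ are independent on $M_I$. Then $M_I$ is a smooth manifold, and it is empty if $|I|>W$.

Choose $o$ as in Fact 3 for all $M_I$ at once. The critical points of $\|\theta-o\|_2^2$ on $M_I$ correspond to nonsingular solutions of
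$$P(\theta)=\eta_P\quad(P\in I),\qquad\theta-o=\sum_{P\in I}\lambda_P\nabla P(\theta).$$
By Bézout's theorem there are at most $\Delta^{2W}$ of them.

Fix a pattern $\pi$. Let $O_\pi\ne\emptyset$ be the set of points that lie on no hypersurface and have pattern $\pi$ for the modified sets. Let $\theta^*$ be a point of $\overline{O_\pi}$ nearest to $o$. Let $I$ be the set of hypersurfaces through $\theta^*$. Let $I_0\subseteq I$ consist of the inequalities whose original set $\Theta_{i,\chi}$ contains $\theta^*$.

If $\theta^*\notin\Theta_{i,\chi}$, then the modified version of this set misses a neighborhood of $\theta^*$. Hence, near $\theta^*$, the modified pattern depends only on the signs of $P-\eta_P$ for $P\in I_0$. Some choice of these signs gives $\pi$.

The functions $P-\eta_P$, $P\in I$, extend to local coordinates at $\theta^*$. Therefore $\overline{O_\pi}$ contains a neighborhood of $\theta^*$ in $M_{I_0}$. It follows that $\theta^*$ is a critical point on $M_{I_0}$.

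The pattern $\pi$ is thus determined by $I_0$, a critical point on $M_{I_0}$, and at most $W$ signs. A nonempty $I_0$ can be listed with repetitions as $W$ inequalities whose sets all contain $\theta^*$. So there are at most $1+\Gamma(Ns)^W$ choices of $I_0$. Multiplying by $\Delta^{2W}2^W$ proves the lemma. ∎

*Proof of the upper bound in Theorem 2.* Fix points $x_1,\dots,x_N$, and write
$$U=wL,\qquad K=L\kappa\log\frac{2w}\kappa+\kappa\log\frac{2d}\kappa+L\log L.$$

**Step 1: one activation pattern.** For $a\in\{\pm\}^U$, freeze the ReLUs in the states given by $a$. The $U$ pre-activations, multiplied by their signs in $a$, together with the output, form an affine map $z\mapsto A_az+b_a\in\mathbb R^{U+1}$.

The entries of $A_a$ and $b_a$ are polynomials in $\theta$ of degree at most $L+1$. The rank of $A_a$ is at most $\kappa$, because the map factors through the first layer. By induction on the layers, $A_az+b_a>0$ holds exactly when the pre-activations at $z$ have the strict signs $a$ and $F_\theta(z)>0$.

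By the minimax theorem, such a $z$ exists in $\mathcal B(x_i)$ exactly when
$$\Psi(\lambda):=\lambda^\top(A_ax_i+b_a)+\epsilon\|A_a^\top\lambda\|_1>0\quad\text{for all }\lambda\ge0,\ \lambda\ne0.\tag{1}$$
The hyperplanes $(A_a^\top\lambda)_t=0$ cut the nonnegative orthant into pointed cones on which $\Psi$ is linear. It suffices to test their extreme rays.

Suppose that such a ray has support $J$ of size $r+1$. Then it spans the left kernel of a submatrix $(A_a)_{J,T}$ with $r$ columns and rank $r\le\kappa$. So it is generated by $\pm\lambda^{J,T}$, the vector of signed $r\times r$ minors of that submatrix, where the empty minor is one. Each coordinate of $A_a^\top\lambda^{J,T}$ is zero or, up to sign, a minor of $A_a$.

Let $\chi$ consist of $a$ and a strict sign for each minor of $A_a$ that is not identically zero. Let $\Theta_{i,\chi}$ be the set of $\theta$ that have these signs and satisfy (1). The signs determine which vectors $\pm\lambda^{J,T}$ are nonnegative and nonzero. They also turn $\Psi$ at each such vector into a fixed polynomial in $\theta$. Lemma 2 therefore applies with
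$$\Delta=(\kappa+1)(L+1),\qquad s\le(U+2)\Big(\frac{e(U+1)}\kappa\Big)^\kappa\Big(\frac{ed}\kappa\Big)^\kappa.$$
Both $\log\Delta$ and $\log s$ are $O(K)$.

**Step 2: patterns that occur together.** Let $\Gamma_0$ count the tuples $(a_1,\dots,a_W)$ that are strict activation patterns of one network at some points $z_1,\dots,z_W$. For each tuple, Fact 1 allows at most $(8e\Delta s)^W$ choices for the signs of the minors. Hence $\Gamma\le\Gamma_0\,2^{O(WK)}$.

If $w\le d$, then $\Gamma_0\le2^{UW}\le2^{WK}$.

If $w>d$, we reveal the tuple one layer at a time. Given the earlier layers, the next pre-activations at $z_r$ are $M_r(\theta)(z_r,1)$. Here $M_r$ is a fixed $w\times(d+1)$ matrix of polynomials of degree at most $L$, with at most $Q=\binom{w+d+1}{d+1}$ minors.

By Fact 1, the minors of $M_1,\dots,M_W$ take at most $(8e(d+1)LQ)^W$ sign vectors. For each of these, Fact 2 leaves at most $Q^W$ choices for the next layer of the tuple. Since $\log Q=O(d\log(2w/d))$,
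$$\Gamma_0\le\big(8e(d+1)LQ^2\big)^{WL}=2^{O(WK)}.$$

In both cases, Lemma 2 bounds the number of patterns of $\Theta_1,\dots,\Theta_N$ by $N^W2^{O(WK)}$.

**Step 3: stability patterns.** Take any network. Raise its output bias slightly, so that its maximum and minimum on every $\mathcal B(x_i)$ are nonzero. This preserves the set of labels taken on each $\mathcal B(x_i)$, and so does any sufficiently small further change of $\theta$.

We may therefore assume that no entry of any $b_a$ vanishes, and that no minor vanishes unless it does so identically. We assume the same for the parameter $\bar\theta$ of $-F_\theta$. This is possible because each entry of $b_a$ is a nonzero polynomial: it contains its unit's own bias.

The inputs with a zero pre-activation now lie in finitely many hyperplanes. So the label $+1$ occurs on $\mathcal B(x_i)$ exactly when $\theta\in\Theta_i$, and the label $-1$ occurs exactly when $\bar\theta\in\Theta_i$.

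If the points are shattered, by the unstable sets or by the robust losses, then $2^N\le N^{2W}2^{O(WK)}$. Since $\log W=O(K)$, this gives $N=O(WK)$. ∎

### B.3 The corollaries

Corollary 1(a) follows from Theorem 1 and Fact 4.

For the other claims, let $x$ be uniform on the points of Lemma 1 and let $y=-1$. The network $f_Z$ of that lemma has $R(f_Z)=0$ and $R_{\rm rob}(f_Z)=|Z|/N$. Moreover, $\hat S(f_Z)$ is the empirical frequency of $Z$. The choice $Z=\emptyset$ shows that the distribution is realizable.

The supremum in Corollary 1(b) is thus at least the total variation distance between the uniform and empirical distributions. If $m<N$, its expectation is at least the expected unseen mass, $(1-1/N)^m\ge1/4$.

If $m\ge N$, each count $X\sim\mathrm{Bin}(m,1/N)$ satisfies
$$\mathbb E|X-m/N|\ge\sqrt{\operatorname{Var}(X)/2}\ge\tfrac12\sqrt{m/N}$$
by Berend and Kontorovich (2013). Summing over the $N$ points and dividing by $2m$ gives $\frac14\sqrt{N/m}$.

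For Corollary 2, let $Z$ be the set of points that appear in neither sample. Its robust risk is $|Z|/N\ge0.99$. The network is strictly negative on the compact perturbation sets of all sampled points. Multiplying its output by a large constant sends $L^{SSL}$ to zero without changing the classifier. ∎

## C Proof of Theorem 4

### C.1 Storing bits in a linear program

For real $x$, put
$$T(x)=2\min\{x,1-x\},\qquad h(x)=x(1-x),\qquad h_\ell(x)=\sum_{r=1}^\ell4^{-r}T^r(x),$$
where $T^r$ is the $r$-fold iterate. Iterating the identity $h=\frac14(T+h\circ T)$ gives
$$h_\ell(x)+4^{-\ell-1}=h(x)+4^{-\ell}\big(T^\ell(x)-\tfrac12\big)^2.\tag{2}$$

We also need the following inequality. If $x_r\le T(x_{r-1})$ for $1\le r\le\ell$, then
$$\sum_{r=1}^\ell4^{-r}x_r\le h_\ell(x_0),\quad\text{with equality only if }x_r=T^r(x_0)\text{ for all }r.\tag{3}$$
By induction, the sum is at most $\frac14(x_1+h_{\ell-1}(x_1))$. This is strictly increasing in $x_1$, because $h_{\ell-1}$ has Lipschitz constant at most $\sum_{r=1}^{\ell-1}2^{-r}<1$. At $x_1=T(x_0)$ it equals $h_\ell(x_0)$. This proves (3).

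*Proof of Lemma 3.* Let $\ell=k+2$. The variables are $p,q\in\mathbb R^k$ and $u,v,t_1,\dots,t_\ell\in\mathbb R$. Abbreviate $s=u+v+2$ and $t_0=u+1$.

The blanks of the template are the coefficients $a_{ij},b_{ij}$ in the $2k$ rows
$$G_j=\sum_ia_{ij}p_i-u,\qquad G'_j=\sum_ib_{ij}q_i-v\qquad(j\in[k]).$$
The other rows are the linear parts of
$$\pm p_i,\quad\pm q_i,\quad u-q_i,\quad u,\quad v\qquad(i\in[k]),$$
$$2t_{r-1}-t_r,\quad2(s-t_{r-1})-t_r\qquad(r\in[\ell]),$$
$$\sum_{r=1}^\ell4^{-r}t_r+4^{-\ell-1}s,\qquad\pm(2t_l-s)\qquad(2\le l\le k+1).$$
There are $11k+7\le w$ rows and $3k+4\le w$ variables. Pad the matrix with zeros.

We describe a vector $\beta$ by listing lower bounds on some rows. Every unlisted row gets the lower bound $-100$. Rows without blanks have $\ell_1$ norm at most $7$, so they always meet this default bound on $[-6,6]^w$.

For each $(i,j)$ there are five guards:

- **(G1)** $G_j\ge0$, $u\ge4$, $|p_i|\le1$, and $p_{i'}=0$ for $i'\ne i$.
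- **(G2)** $G_j\ge0$, $u\ge-1/3$, and $p=-e_i$.
- **(G1′), (G2′)** The same, with $G'_j,v,q$ in place of $G_j,u,p$.
- **(G3)** $G_j,G'_j\ge0$, $p=-e_i$, $u\ge q_i$, $v\ge-1$, and $q_{i'}=0$ for $i'\ne i$.

For $\iota=(i,j,l)$ with $2\le l\le k+1$, the probe $\beta^\pm_\iota$ requires
$$p=q=e_i,\qquad G_j,G'_j,u,v\ge0,\qquad\pm(2t_l-s)\ge0,$$
$$t_r\le2\min\{t_{r-1},s-t_{r-1}\}\ \ (r\in[\ell]),\qquad\sum_{r=1}^\ell4^{-r}t_r+4^{-\ell-1}s\ge1.$$

**Part (b).** In the solutions below, variables that are not mentioned are zero.

Suppose that some blank has absolute value at least $4$. Take one of largest absolute value, say $a_{ij}$. Then $p_i=4/a_{ij}$ and $u=4$ satisfy (G1), and every other row with blanks is at least $-8$. This contradicts the assumption.

Hence all blanks have absolute value below $4$. The default bounds then hold at every point of $[-6,6]^w$ with at most one nonzero $p_i$ and one nonzero $q_i$.

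Fix $(i,j)$ and write $a=a_{ij}$, $b=b_{ij}$. If $a\le1/3$, then $p=-e_i$ and $u=-1/3$ satisfy (G2). So $a>1/3$, and likewise $b>1/3$. If $ab\le1$, then $p=-e_i$, $u=q_i=-a$ and $v=-1$ satisfy (G3). So $ab>1$.

Now take $p=q=e_i$, $u=\min\{a,3\}$ and $v=1/u$. Then $u\le a$, $v\le b$ and $s<6$. The number $x_0=t_0/s=u/(u+1)$ satisfies $s\,h(x_0)=1$. Put $t_r=sT^r(x_0)\in[0,6]$. By (2), this point meets every requirement of the probes except possibly the one on the sign of $2t_l-s$. So it satisfies at least one probe in each pair $(i,j,l)$.

**Part (a).** Fix $(i,j)$. Every point of $(0,1)$ has one $T$-preimage in $(0,\frac12)$ and one in $(\frac12,1)$. Working backwards from $\frac12$, choose $\zeta$ with
$$T^\ell(\zeta)=\tfrac12,\qquad\xi_{ijl}\big(T^l(\zeta)-\tfrac12\big)<0\quad(2\le l\le k+1),\qquad T(\zeta)>\tfrac12.$$
Then $\zeta\in(\frac14,\frac34)$. Set $a_{ij}=\zeta/(1-\zeta)$ and $b_{ij}=1/a_{ij}$. Both lie in $(\frac13,3)$.

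Suppose that a point satisfies a probe with index $(i,j,l)$. Then $0\le u\le a_{ij}$ and $0\le v\le b_{ij}$. Put $x_r=t_r/s$. By (3), (2) and the fact that $T^\ell$ is $2^\ell$-Lipschitz,
$$\begin{aligned}
1&\le s\Big(\sum_r4^{-r}x_r+4^{-\ell-1}\Big)\le s\big(h_\ell(x_0)+4^{-\ell-1}\big)\le s\big(h(x_0)+(x_0-\zeta)^2\big)\\
&=(1-\zeta)^2(u+1)+\zeta^2(v+1)\le(1-\zeta)^2(a_{ij}+1)+\zeta^2(b_{ij}+1)=1.
\end{aligned}$$
So equality holds throughout. This forces $u=a_{ij}$ and $v=b_{ij}$, hence $x_0=\zeta$. By (3), it also forces $x_l=T^l(\zeta)$. Thus $\xi_{ijl}(2t_l-s)<0$, and the probe with sign $\xi_{ijl}$ is infeasible.

Infeasibility over a compact box is preserved by small changes of the matrix. Increase every $b_{ij}$ slightly, so that $a_{ij}b_{ij}>1$. Now (G3) is infeasible, since it implies $-1\le v\le b_{ij}q_i\le-a_{ij}b_{ij}$. The other guards are infeasible because all blanks lie in $(\frac13,4)$. ∎

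### C.2 Forcing the hidden units

*Proof of Lemma 4.* Write $\phi_j^A(z,\bar z)=\bar z_j+(Az)_j$. The sign vector $\nu_j\in\{-1,0,1\}^{2w}$ of its coefficients is the same for all $A\in\mathcal A$.

Let $E_j$ be the subspace on which $\phi_j^A=0$ and on which the coordinates of $z$ that multiply blanks in row $j$ are zero. It does not depend on the completion $A$. Its dimension $d_j$ is at most $2w-1$.

The conditions
$$\phi_{j'}^A>12\,\|\nabla\phi_{j'}^A\|_1\qquad(j'\ne j,\ A\in\mathcal A)$$
define a nonempty open subset of $E_j$. Choose $2w^2$ points in it such that any $d_j+1$ of them are affinely independent.

Let $\gamma>0$ be a small number, fixed below. For each chosen point $g\in E_j$, put $g'=g-\gamma(0,e_j)$ and include the examples
$$(g+6\nu_j,\,+1),\qquad(g'-6\nu_j,\,-1).$$
Their perturbation sets contain $g$ and $g'$ respectively. On the first, $\phi_j^A\ge0$ and all other $\phi_{j'}^A$ are positive. On the second, $\phi_j^A\le-\gamma$.

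Finally, include a positive example at $o=(0,\Lambda\mathbf 1)$. Here $\Lambda\ge1$ is so large that every $f_A$ is robustly correct on it. This proves (a).

For (b), enlarge $\Omega$ to contain $o$ and all points $(0,e_j-e_{j'})$. Let $f$ be a function of $w$ halfspaces that is robustly correct on the examples.

Every pair $g,g'$ is separated by some hidden unit of $f$. For each $j$, one unit therefore separates at least $2w\ge d_j+1$ of the pairs from $E_j$. The coefficient of $\bar z_j$ in this unit is nonzero. Divide its affine function by that coefficient and call the result $\psi_j$. Then $|\psi_j(g)|\le\gamma$ for each separated pair.

Complete row $j$ of the template with the corresponding coefficients of $\psi_j$, and call the resulting matrix $A'$. The affine function $\psi_j-\phi_j^{A'}$ depends only on the $d_j$ coordinates other than $\bar z_j$ and those that multiply the blanks. These coordinates parametrize $E_j$, and the function is bounded by $\gamma$ at $d_j+1$ affinely independent points of $E_j$. Hence
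$$|\psi_j-\phi_j^{A'}|\le K_0\gamma\quad\text{on }\Omega,$$
where $K_0$ depends only on $\Omega$ and the chosen points $g$. Fix $\gamma=\eta/K_0$.

All $\psi_j$ are positive at $o$, while $\psi_j>0>\psi_{j'}$ at $(0,e_j-e_{j'})$ for $j\neq j'$. So no two of them are proportional, and they account for all $w$ hidden units.

Therefore $f$ is constant on $\{\psi_1,\dots,\psi_w>0\}$, and its value there is $f(o)=+1$. This region contains every point of $\Omega$ with $\bar z+A'z\ge2\eta\mathbf 1$. ∎

### C.3 Completing the proof

By rescaling the input we may assume $\epsilon=6$. Take the objects of Lemma 3, and note that $k\ge w/28$.

By compactness there is $\eta\in(0,1)$ such that, for every $\xi$, the vectors listed in Lemma 3(a) remain infeasible for $A^\xi$ after subtracting $2\eta\mathbf 1$. To each guard or probe $\beta$, associate the example
$$x_\beta=\big(0,\ (2\eta-6)\mathbf 1-\beta\big)\quad\text{with label }-1.$$
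On $\mathcal B(x_\beta)$, the vector $z$ ranges over $[-6,6]^w$, and the largest value of $\bar z$ is $2\eta\mathbf 1-\beta$. So $f_{A^\xi}$ is robustly correct on all guards and on the probes $\beta_\iota^{\xi_\iota}$.

**Part (b).** Apply Lemma 4 to $\mathcal A=\{A^\xi\}$, with $\Omega$ the union of the sets $\mathcal B(x_\beta)$. Call its examples, together with the guards, *anchors*. There are at most $5w^3$ anchors.

Suppose that a function $f$ of $w$ halfspaces is robustly correct on all anchors, and let $A'$ be the completion from Lemma 4(b). If a guard or probe $\beta$ is feasible for $A'$ with solution $z$, then $f=+1$ at $(z,2\eta\mathbf 1-\beta)\in\mathcal B(x_\beta)$. Hence no guard is feasible for $A'$. By Lemma 3(b), $f$ makes a robust error on at least one probe of every pair.

Let $\rho=4\alpha\le1/(10w^3)$. The distribution $\mathcal P_\xi$ spreads mass $1-\rho$ uniformly over the anchors, and mass $\rho$ uniformly over the $k^3$ probes $\beta_\iota^{\xi_\iota}$. It is realizable by $f_{A^\xi}$.

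Draw $\xi$ uniformly, and reveal to the learner the label and the index of all $n+m$ examples. Condition on this information and on the learner's randomness. The signs $\xi_\iota$ at unseen indices are still uniform. There are two cases.

- If the output errs on an anchor, its robust risk is at least $(1-\rho)/(5w^3)\ge\rho$.
- Otherwise, it errs on each unseen probe with conditional probability at least $1/2$.

In both cases, the conditional expected robust risk is at least $\rho/2$ times the fraction of unseen indices. Therefore
$$\mathbb E\,R_{\rm rob}\ge\frac\rho2\Big(1-\frac{(n+m)\rho}{k^3}\Big).$$
This exceeds $\alpha$ if $n+m<k^3/(8\alpha)$. In that case the learner fails on some $\mathcal P_\xi$, which proves (b).

**The stability dimension.** Consider the $k^3$ points $x_{\beta_\iota^+}$. Every $f_{A^\xi}$ labels them $-1$, because their coordinate $\bar z_j$ for the row $p_i\ge1$ is $2\eta-7<0$. If $\xi_\iota=+$, then $f_{A^\xi}$ is stable at $x_{\beta_\iota^+}$. If $\xi_\iota=-$, then $\beta_\iota^+$ is feasible by Lemma 3(b), and $f_{A^\xi}$ is unstable there. So $V(\mathcal T_w)\ge k^3$.

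For the upper bound, fix $N$ points. For each point $x$, form the $(5w+1)\times(2w+1)$ matrix whose rows are the affine functions of the $w$ hidden units, those of the $4w$ facets of $\mathcal B(x)$, and the constant one. It has at most $2^{7w+2}$ minors, each of degree at most $w$ in the $w(2w+1)$ hidden parameters.

By Fact 2, the signs of these minors determine which outputs of the hidden layer occur on $\mathcal B(x)$. By Fact 1, there are $2^{O(w^2)}$ threshold functions on $\{0,1\}^w$. Applying Fact 1 to the minors, shattering implies
$$2^N\le2^{O(w^2)}\big(8ewN2^{7w+2}\big)^{w(2w+1)}.$$
Hence $N=O(w^3)$.

**Part (a).** On a realizable distribution, some $f\in\mathcal T_w$ has $\hat R(f)=\hat S(f)=0$ almost surely. The error sets have VC dimension $O(w^2\log w)$, and the unstable sets have VC dimension $O(w^3)$.

Apply Fact 4 to both families. With probability at least $1-\alpha/2$, every such $f$ has $R(f)\le\alpha/4$ and $S(f)\le\alpha/4$. Since $R_{\rm rob}\le R+S$, the expected robust risk is at most $\alpha$. ∎
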